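# A Sharp Threshold for the Number of Backlink Queries Needed to Sample Web Pages Uniformly

Claude

*Autonomous unpublished manuscript*

## Abstract

A crawler can follow the outbound links of a page by itself, but it must ask a search engine for the inbound links (backlinks). We determine, up to a subpolynomial factor, how many backlink queries are needed to sample a page uniformly and efficiently. Consider a bounded-degree web of $n$ pages and a crawler with $S$ bits of memory, which may hold an arbitrary precomputed summary of the web. Let $K=n/S$. For $K$ between superpolylogarithmic and a small power of $n$, there is a sharp threshold at $K$ backlink queries per sample. Our first algorithm (LANDMARK-SAMPLE) uses $K^{1+o(1)}$ queries of both kinds, with no assumption on mixing time. In contrast, we prove that any crawler limited to $K^{1-\gamma}$ backlink queries, for a fixed $\gamma>0$, must fetch $2^{\Omega(\log^2K)}$ pages per sample. Our second algorithm (FORWARD-SAMPLE) fetches $2^{O(\log^2K)}$ pages and uses no backlinks. Below the threshold, then, a search engine can improve only the constant in the exponent.

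## Introduction

Statistics about the web are usually inferred from samples, and the natural way to collect a sample is to follow hyperlinks. Henzinger *et al.* (2000) reweight a forward random walk. Bar-Yossef *et al.* (2000) walk along links in both directions with the help of a search engine. Rusmevichientong *et al.* (2001) give one asymptotically uniform algorithm of each kind. Their DIRECTED-SAMPLE needs no backlinks but has no bound on its convergence time. Their UNDIRECTED-SAMPLE has such a bound, but it consults a search engine at every step, which they point out is costly. This leaves a basic question. Can a crawler obtain the speed of the second algorithm while consulting the search engine only occasionally?

Later work treats the two extremes separately. For undirected graphs, Chierichetti and Haddadan (2018) show that a crawler with no prior information needs a number of queries proportional to the mixing time times the average degree. For directed graphs, Kanade, Mallmann-Trenn, and Verdugo (2017) show that even estimating the number of pages can require linearly many queries. A sublinear guarantee for all graphs must therefore rely on something stored from an earlier crawl.

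The role of memory has been studied for graph connectivity, again at the two extremes. In undirected graphs, one stores about one vertex in $K$ as a *landmark* and runs random walks between landmarks (Broder *et al.* 1994; Kosowski 2013). Such a walk may need on the order of $K^2$ steps to reach a landmark. In directed graphs, Barnes *et al.* (1998) decide connectivity in time $2^{O(\log^2(n/S))}n^{O(1)}$. Edmonds, Poon, and Achlioptas (1999) prove a lower bound for pebble automata that move only forward. It matches for $S\le n^{1-\Omega(1)}$ and loses a factor $\log\log n$ in the exponent for larger $S$.

In this paper, we count forward fetches and backlink queries separately and locate the point at which backlinks begin to matter. In the **Algorithm LANDMARK-SAMPLE and Analysis** Section, we construct a symmetric walk that spreads almost as fast as breadth-first search on every bounded-degree graph. It replaces the $K^2$ of the landmark method by $K^{1+o(1)}$. In the **Algorithm FORWARD-SAMPLE and Analysis** Section, we give an exactly uniform sampler that uses no backlinks. In the **Lower Bound and Comparisons** Section, we prove that a crawler making $B$ backlink queries per sample must fetch
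$$2^{\Omega(\log^2(K/(B+1)))}$$
pages, however it uses its memory. To our knowledge, no earlier bound trades the two kinds of query against each other in this way.

## Setup and Notation

Logarithms are base two, and $n$ is sufficiently large. A *web graph* is a weakly connected directed graph with at most $n$ pages and a distinguished *seed*. All in-degrees and out-degrees are at most a constant $d\ge4$. Dead ends are allowed, as are pages that cannot be reached from the seed.

Pages have distinct *names* of $b=\lceil\log^2n\rceil$ bits. Names must be long, since otherwise one could sample by guessing them. There are two kinds of query. A *fetch* of a name returns the names of the pages it links to. A *backlink query* returns the names of the pages that link to it. Either query reports an error if the name belongs to no page.

A *crawler* is a randomized algorithm that knows the name of the seed and keeps at most $S$ bits between queries. Its memory initially holds a *summary*, which may be any fixed function of the web graph. A run of the crawler outputs one page. We write $T$ and $B$ for upper bounds on the expected numbers of fetches and backlink queries in a run, and we put $K=n/S$.

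Uniformity must hold over the crawler's own coins with the summary fixed, so it is not enough to store one random page. Both of our algorithms leave the summary intact, and so repeated runs give independent samples.

## Algorithm LANDMARK-SAMPLE and Analysis

In this section we ignore the directions of links. A *probe* is one fetch together with one backlink query, and it reveals all neighbors of a page. Let $V$ be the set of pages, and let $\mathrm{Ball}(x,\rho)$ be the set of pages within distance $\rho$ of $x$.

Breadth-first search finds new pages quickly but is biased. A symmetric random walk is unbiased but keeps retracing its steps. We combine the two. Let $L$ be a large power of two. We assume $|V|\ge L$, since otherwise $L$ probes reveal the whole graph. Fix a breadth-first order from each page $u$, and let $N_m(u)$ be its first $m$ pages, including $u$.

An *$m$-move* from $u$ picks $v$ uniformly from $N_m(u)$. It goes to $v$ if $u\in N_m(v)$, and otherwise stays at $u$. This costs at most $2m$ probes. One *step* of our walk makes an $m$-move with probability $1/m$, for each $m\in\{2,4,\ldots,L\}$, and stays in place with the remaining probability.

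A step costs at most $2\log L$ probes in expectation. The transition matrix $P$ is symmetric. For $u\neq v$ and $M\le L$,
$$P(u,v)\ge\frac1{4M^2}\quad\text{if each of $u,v$ is among the first $M$ pages in the other's order.}\tag{1}$$

The summary is a set $Z$ of landmarks. The design parameters are $L$, $Z$, and a time limit $H$.

**Algorithm LANDMARK-SAMPLE**

1. Choose $z\in Z$ and $t\in\{0,\ldots,H-1\}$ uniformly and independently.
2. Walk for $t$ steps from $z$. As soon as a step ends in $Z$, return to step one.
3. Output the current page.

**Proposition 1** *Let $2\le K\le n^{0.49}$ and $0<\varepsilon\le1/2$. For every web graph, the parameters can be chosen so that* LANDMARK-SAMPLE *runs in $S$ bits, outputs each page with probability between $(1-\varepsilon)/|V|$ and $1/((1-\varepsilon)|V|)$, and has*
$$T,\ B\ \le\ K\cdot2^{O((\log K)^{2/3})}\log^5n\,\log(1/\varepsilon).$$

Excursions from a stored set are a known way to obtain unbiased estimates (Avrachenkov, Ribeiro, & Sreedharan 2016). Random long-range links, including links chosen by rank, come from the study of navigable networks (Liben-Nowell *et al.* 2005; Fraigniaud & Giakkoupis 2010). Here the long moves must also be symmetric, and rare enough to pay for the searches that find them.

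The proof of Proposition 1 relies on a bound on effective resistance. Give each pair $u\ne v$ the conductance $P(u,v)$. For a signed measure $\mu$ of total mass zero, let $\mathcal E(\mu)$ be the least energy of a flow with divergence $\mu$. Let $\mathrm{Res}(u,v)=\mathcal E(\delta_u-\delta_v)$. We use two standard facts: $\sqrt{\mathcal E}$ is a norm, and $\mathrm{Res}$ is a metric (Lyons & Peres 2016). In particular, if $\mu_U$ is the uniform distribution on a set $U$, then
$$\mathcal E(\delta_x-\mu_U)\le\max_{u\in U}\mathrm{Res}(x,u).\tag{2}$$

**Lemma 1** *If $v\in N_L(u)$, then $\mathrm{Res}(u,v)\le2^{O((\log L)^{2/3})}$.*

**Proof.** Fix an integer $s\ge9$ and a number $A\ge2$. For $M\le L$, let $h(j,M)$ be the largest value of $\mathrm{Res}(x,y)$ over pairs satisfying
$$\mathrm{dist}(x,y)\le s^j,\qquad|\mathrm{Ball}(x,3s^j)|\le M.$$
If $M<1$ there are no such pairs, and we set $h(j,M)=0$. By (1), $h(0,M)\le c:=4(2d+1)^2$. We claim that, for $j\ge1$,
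$$h(j,M)\le s\,h(j-1,M/A)+18\,h(j-1,M)+12A^2.\tag{3}$$

Put $\rho=s^j$ and $\rho'=s^{j-1}$. Choose $x=x_0,x_1,\ldots,x_s=y$ along a shortest path, with consecutive distances at most $\rho'$. Call $x_i$ *heavy* if $|\mathrm{Ball}(x_i,3\rho')|>M/A$, and *light* otherwise. A consecutive pair with a light member has resistance at most $h(j-1,M/A)$. This proves (3) if no point is heavy.

Otherwise we jump from the first heavy point $x'$ to the last heavy point $x''$, a device familiar from approximate shortest paths (Dor, Halperin, & Zwick 2000). The pairs before $x'$ and after $x''$ contribute at most $s\,h(j-1,M/A)$ in total. It remains to bound $\mathrm{Res}(x',x'')$. Let $U'$ and $U''$ be the balls of radius $3\rho'$ about $x'$ and $x''$.

A shortest path from $x'$ to a page of $U'$ splits into three pieces of length at most $\rho'$. The ball of radius $3\rho'$ about the start of each piece lies in $\mathrm{Ball}(x,\rho+6\rho')\subseteq\mathrm{Ball}(x,3\rho)$. By (2),
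$$\mathcal E(\delta_{x'}-\mu_{U'})\le3h(j-1,M),$$
and the same holds for $x''$ and $U''$.

Now take $u'\in U'$ and $u''\in U''$. Each is within $\rho+3\rho'$ of $x$, and they are within $\rho+6\rho'$ of each other. Since $2\rho+9\rho'\le3\rho$, a breadth-first search from either finds the other before leaving $\mathrm{Ball}(x,3\rho)$. Hence (1) applies. Sending $1/(|U'||U''|)$ units directly from every $u'$ to every $u''$ gives
$$\mathcal E(\mu_{U'}-\mu_{U''})\le\frac{4M^2}{|U'||U''|}\le4A^2.$$
(If the balls overlap, opposite flows cancel, which only lowers the energy.) A sum of three flows has at most three times their total energy. Thus $\mathrm{Res}(x',x'')\le18h(j-1,M)+12A^2$, which proves (3).

Induction on $j$ in (3) gives
$$h(j,M)\le cA^2\,20^j s^i\quad\text{whenever }M<A^i.$$
Take $s=\max\{9,2^{\lceil(\log L)^{1/3}\rceil}\}$ and $A=2^{(\log L)^{2/3}}$. Then $h(j,L)\le2^{O((\log L)^{2/3})}$ for all $j\le\log_sL$.

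Finally, let $v\in N_L(u)$ be at distance $D$ from $u$. Then $D<L$ and $|\mathrm{Ball}(u,D-1)|\le L$. Follow a shortest path from $u$ to $v$. At a point $x$ with remaining distance $D'\ge4$, take the largest $j$ with $3s^j\le D'-1$, and advance by $s^j$. Since $\mathrm{Ball}(x,3s^j)\subseteq\mathrm{Ball}(u,D-1)$, this advance has resistance at most $h(j,L)$. Since $s^j\ge D'/(3s)$, after $O(s\log L)$ advances at most three edges remain. The triangle inequality completes the proof. ■

The proof of Proposition 1 follows.

**Proof.** Let $\theta=L/(L+1)$, and define
$$\Gamma=(I/L+I-P)^{-1}=\sum_{t\ge0}\theta^{t+1}P^t.$$
This matrix is positive definite, and its rows sum to $L$. The entry $\Gamma(u,u)$ is the resistance from $u$ to a ground vertex joined to every page by conductance $1/L$.

Spread a unit flow from $u$ uniformly over $N_L(u)$, and then send it to the ground. The second part has energy $1$. By (2) and Lemma 1, $\Gamma(u,u)\le g$ for some $g=g(L)=2^{O((\log L)^{2/3})}$. By positive definiteness, every entry of $\Gamma$ is at most $g$.

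Let $L$ be the least power of two with $L\ge96Kb\,g(L)\ln n$. Then $L\le K2^{O((\log K)^{2/3})}\log^4n$. Put each page in $Z$ independently with probability $p=24g\ln n/L$. By the Chernoff bound, for each $u$, the inequalities
$$pL/2\le\Gamma(u,Z):=\sum_{z\in Z}\Gamma(u,z)\le3pL/2$$
fail with probability at most $2e^{-pL/(12g)}=2n^{-2}$. Also, $|Z|\le2pn$ with probability at least $1/2$. Fix a set $Z$ with all these properties. It occupies at most $S/2$ bits, and the searches need $O(Lb)\le S/2$ more.

Let $\tau\ge0$ be the first time the walk is in $Z$. The strong Markov property gives
$$\Gamma(u,Z)\le E_u[\theta^\tau]\max_{z\in Z}\Gamma(z,Z),$$
so $E_u[\theta^\tau]\ge1/3$ for every $u$. Since $\theta^{3L}\le1/8$, we get $\Pr_u\{\tau<3L\}\ge1/5$. With $H=3L\lceil5\ln(1/\varepsilon)\rceil$, it follows that $\Pr_u\{\tau<H\}\ge1-\varepsilon$ for every $u$.

Because $P$ is symmetric, a path and its reversal have the same probability. So one trial of the algorithm outputs $v$ with probability
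$$\frac1{H|Z|}\sum_{z\in Z}\sum_{t<H}\Pr\nolimits_z\{X_t=v;\ X_1,\ldots,X_t\notin Z\}=\frac{\Pr_v\{\tau<H\}}{H|Z|}.$$
This proves the uniformity claim. It also shows that a trial succeeds with probability at least $(1-\varepsilon)|V|/(H|Z|)$.

The same reversal, summed over all $t$ and $v$, shows that the mean time to return to $Z$ from a uniform landmark is $|V|/|Z|$. This bounds the expected length of a trial. By Wald's identity, a run takes at most $H/(1-\varepsilon)$ steps in expectation, and hence $O(H\log L)$ probes. ■

## Algorithm FORWARD-SAMPLE and Analysis

In this section there are no backlinks, and $V$ is the set of pages reachable from the seed. We cover $V$ by small patches, each of which can be rebuilt from one stored page. The difficulty is to keep a search from spilling into pages that other patches already cover. We recognize those pages by inverting the function that lists the patches. The search radius doubles at each level, as in Savitch (1970).

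Let $\mathrm{Out}_j(v,C)$ be the set of pages reachable from $v$ by a directed path of length at most $2^j$ that avoids $C$. This set is empty if $v\in C$. Fix an integer $L>d$, and let $r=\lceil\log L\rceil$. We construct $C_0\subseteq\cdots\subseteq C_r$ so that
$$|\mathrm{Out}_j(v,C_j)|\le L\quad\text{for all }v\in V.\tag{4}$$

Let $C_0$ consist of the seed, regarded as a patch. For $j\ge1$, start with $C_j=C_{j-1}$. While some set $\mathrm{Out}_j(v,C_{j-1})$ has more than $L$ pages outside $C_j$, call it a *patch of level $j$*, store its center $v$, and add it to $C_j$. When this stops, (4) holds. By (4) for $j-1$, each patch has at most $L^2$ pages. There are at most $1+|V|/L$ patches over all levels.

Since $2^r\ge L$, (4) implies that every page reaches at most $L$ pages while avoiding $C_r$. *Enlarge* each patch by all pages reachable in this way from its out-neighbors. An enlarged patch has at most $(d+1)L^3$ pages. The enlarged patches cover $V$: on a path from the seed to any page, consider the last page that lies in $C_r$.

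Let $f_j$ map a pair (patch of level $j$, position up to $L^2$) to the name in that position, or to a blank. Define $f$ in the same way for all enlarged patches, with positions up to $(d+1)L^3$. The summary holds the centers and a deterministic inverter for each of $f_1,\ldots,f_r,f$.

**Algorithm FORWARD-SAMPLE**

1. Choose $x$ uniformly from the domain of $f$, and compute $v=f(x)$.
2. If $v$ is not blank and the inverter of $f$ returns $x$ on input $v$, output $v$. Otherwise return to step one.

**Proposition 2** *There is a constant $\delta>0$ such that, for $\log n\le K\le n^\delta$,* FORWARD-SAMPLE *runs in $S$ bits and outputs an exactly uniform reachable page, with $B=0$ and $T=2^{O(\log^2K)}$.*

The inverters come from the following result.

**Lemma 2** *Let $f$ map a set of size $N\le n^2$ to strings of $b+1$ bits, and let $Q\ge1$. There is a string of $\lceil N/Q\rceil\log^{O(1)}n$ bits with which a deterministic procedure, given any $y$, finds a preimage of $y$ or correctly reports that none exists. It uses $(Q\log n)^{O(1)}$ evaluations of $f$ and bits of working memory.*

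**Proof.** For a function from a set to itself, see Fiat and Naor (1999), where the time is $Q^3$ up to logarithmic factors. We fix preprocessing coins that work for every input. For a larger range, pad the domain to size $2N$ and compose $f$ with $O(\log n)$ pairwise independent hash functions into that domain. Choose them so that each value of $f$ is separated from all other values by at least one of them. Invert each composition and check the answers. ■

The proof of Proposition 2 follows.

**Proof.** Each page is accepted for exactly one $x$, so the output is uniform. The expected number of trials is $O(L^3)$.

Apply Lemma 2 with $Q=L^3$. Every domain has size $O(nL^2)$, so the summary takes $(n/L)\log^{O(1)}n$ bits. This is at most $S/2$ for a suitable $L=K\log^{O(1)}n=K^{O(1)}$.

To evaluate $f_j$, we search from the stored center. This takes $O(L^2)$ fetches and $O(L^2)$ tests of membership in $C_{j-1}$. Each test inverts $f_1,\ldots,f_{j-1}$. Thus an evaluation of $f_j$ needs $L^{O(1)}$ evaluations at lower levels, and so does an evaluation of $f$.

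The total cost is $L^{O(r)}=2^{O(\log^2K)}$ fetches. The recursion has depth $r+1$, so its working memory is $L^{O(1)}$. This is at most $S/2$ when $\delta$ is small. ■

## Lower Bound and Comparisons

Call a web graph *crawlable* if at least 99% of its pages are reachable from the seed. On such a graph, FORWARD-SAMPLE is within total variation distance $0.01$ of uniform on all pages. Backlinks are therefore needed only for speed.

**Proposition 3** *Let $S\ge\log^3n$. Suppose that, on every crawlable web graph, a crawler's output is within total variation distance $1/2$ of uniform, either on all pages or on the reachable pages. If $k=\lfloor\frac1{20}\log\frac K{B+1}\rfloor$ exceeds an absolute constant, then*
$$T\ge2^{k^2-10}.$$

The proof has two parts. We first give a transformation that multiplies the cost of forward crawling by $2^k$ while increasing the size bound by a constant factor, and we apply it $k$ times. We then lengthen the links so that a crawler's backlink queries can almost always be answered without any access to the graph. Throughout, let
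$$R=2^k,\quad\ell=4k,\quad\sigma=3S,\quad J=3\sigma,\quad q=JR^3,\quad w=qR^4.$$

### Frames and Locks

Put $\Delta_0=1$ and $\Delta_{j+1}=\Delta_j+(\ell+1)\lceil\Delta_j/k\rceil$. By induction, $\Delta_j\le k6^j$. For $0\le j\le k$, a *$j$-frame* is a directed graph with layers $0,\ldots,\Delta_j$ and the following properties.

- Each page has at most two links, numbered $0$ and $1$, which go to the next layer. Each link carries one of four *ports*, and links into the same page have different ports.
- Each page has a distinct name of $(6j+2)\lceil\log n\rceil$ bits. It also has an *index* in $\{1,\ldots,4^jw\}$ that is unique within its layer.
- Layer $0$ consists of $w$ *sources*, each with one link. Source $i$ has index $i$ and a fixed public name beginning with 0. All other names begin with 1.
- The last layer consists of $w$ *targets*, each reachable from a source.

A frame is accessed by fetching names. A fetch returns the page's layer and index, and the port and destination name of each of its links.

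Following the method of Borodin and Cook (1982), we divide time into phases. A *machine* makes at most $q$ fetches in each phase. It has unlimited memory within a phase, but passes only a $\sigma$-bit state to the next. It may read the phase number and a public random tape. Its initial state is an arbitrary function of the frame and the tape. It *wins* if it fetches at least $2q$ distinct targets in total. Thus no one-phase machine can win.

Given a $j$-frame $F$ with $j<k$, we define a random $(j+1)$-frame $\mathrm{Lock}(F)$. Let $W=4^jw$. Call the links leaving layers $0,k,2k,\ldots$ *locked*. After each such layer other than the last layer of $F$, insert $\ell+1$ new layers, called *stages* $0,\ldots,\ell$, as follows.

Each stage has $W$ *switches*. A switch $y$ has two *wires* $(y,0)$ and $(y,1)$, and a random bit $z_y$. Each wire holds a *live* page and a *decoy* page. For each stage $i$, choose a random bijection $\varphi_i$ from $\{1,\ldots,W\}\times\{0,1\}$ to the wires of that stage. All random choices are uniform and independent.

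For $i<\ell$, link $c$ of a page on wire $(y,a)$ of stage $i$ leads to wire $\varphi_{i+1}(y,c)$. It leads to the live page of that wire if its own page is live and $c=a\oplus z_y$. Otherwise it leads to the decoy. The live pages therefore form disjoint paths through the stages.

Let $e$ be link $c$ of a page $x$ in the locked layer. Redirect it to the live page on wire $\varphi_0(\mathrm{index}(x),c)$, using the first port. Give the last page of that live path one link, with the original destination and port of $e$. Delete the live paths used by no link. Decoys in stage $\ell$ have no links.

Assign the *masks* $0$ and $1$ to the two pages of each wire in random order. A page on wire $(y,a)$ with mask $m$ has index $(y,a,m)$, and its links to the next stage have port $(a,m)$. For $i\ge1$, all links into a page of stage $i$ come from different pages of one switch, so their ports differ.

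Finally, give each page other than a source a *description*:

- an old page is described by its name $x$ in $F$;
- a live page is described by $(x,c,i)$, where $i$ is its stage;
- a decoy is described by its layer and wire.

Apply a uniformly random injection from all well-formed descriptions to names beginning with 1. Descriptions fit in $(6j+6)\lceil\log n\rceil$ bits, so at most a $1/n$ fraction of these names are images.

None of the random choices depends on $F$. Given them, we can *simulate* a fetch in $\mathrm{Lock}(F)$ by decoding the name. If the description is $x$ or $(x,c,i)$, we fetch $x$ in $F$, and this determines the answer. We omit that fetch when $x$ is a source and $i<\ell$, since the answer is then already known. Sources and decoys also need no fetch in $F$.

**Lemma 3** *Fix $F$ and a deterministic procedure that makes at most $q$ fetches in $\mathrm{Lock}(F)$ and has no other information about its random choices. With probability at least $1-2^{-J}$, the simulation fetches at most $q/R$ distinct names in $F$.*

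**Proof.** Assume that no fetch is repeated. A *guess* is a fetch of a name that encodes a description but was not returned by an earlier fetch. We expose the random choices gradually.

When a fetch needs a new value of some $\varphi_i$, we expose it and *mark* the switch it leads to. After a guess, we expose the description. If it is that of a decoy, we mark its switch. If it is that of a live page, we expose the live path up to that page, marking switches in the same way.

Each locked link $e$ starts out *private*. While it is private, its *tree* consists of the switches reached by following returned links, starting with $e$. We *disclose* $e$ as soon as one of the following occurs:

1. a switch of its tree is marked a second time, which includes the tree growing into a marked switch;
2. one of its live pages is guessed;
3. its last live page is fetched.

At every marked switch outside the private trees, we expose the switch bit, the masks, and the descriptions of the pages seen there.

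By these rules, private trees are disjoint, and no exposed link enters one from outside, apart from $e$ itself. Each switch in a private tree holds exactly one page seen so far.

Condition on the record of everything seen or exposed. We claim that the switch bits of a private tree are uniform, subject only to the fact that its fetched pages in stage $\ell$ were decoys. To see this, note that the record has the same probability under every setting of the hidden bits consistent with these facts:

- The bijections $\varphi_i$ are independent of the bits.
- The mask of the one page seen at a private switch is uniform, whether that page is live or a decoy.
- Before stage $\ell$, both kinds of page have two links.
- The names seen belong to pairwise distinct descriptions. The probability that the injection produces these names, and misses the fetched names that encode nothing, depends only on how many there are.

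The same argument shows that each new value of $\varphi_i$ is uniform over the unused wires.

A given route of length $\ell$ is live with unconditional probability $2^{-\ell}$, and at most one route in a tree is live. So after $t$ decoys in stage $\ell$ of a private tree have been fetched, the next page fetched in that stage of the tree is live with probability $1/(2^\ell-t)$.

Call a fetch *eventful* if it is a guess, if it exposes a value of $\varphi_i$ leading to a marked switch, or if it finds the last live page of a private link while $t<2^{\ell-1}$. A guess has conditional probability at most $2/n$. A fetch that is not a guess exposes at most two values. Each stage has at most $2q$ marked switches and $2q$ exposed values. Hence a fetch is eventful with conditional probability at most
$$\frac2n+2\cdot\frac{4q}{2W-2q}+\frac2{2^\ell}\le\frac{11}{R^4}.$$
The probability of $J$ or more eventful fetches is therefore at most
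$$\binom qJ\left(\frac{11}{R^4}\right)^J\le\left(\frac{30}R\right)^J\le2^{-J}.$$

Suppose there are fewer than $J$. One fetch discloses at most $\ell+4$ links: its own, one for each stage of a guessed path, and two for its outgoing links. A fetch that is not eventful can disclose a link only after $2^{\ell-1}$ fetches in that link's tree. This happens at most $2q/R^4\le J$ times. So at most $(\ell+5)J$ links have their last live page fetched. Call these links *opened*.

Trace any fetched page back through the fetches that returned it. A live page is returned only by its predecessor on its live path, or by the page $x$ at which its link starts. An old page is returned only across an unlocked link or by the last live page of an opened link. Hence each name fetched in $F$ is of one of two kinds:

- a source whose link was opened;
- a name reached by zero or more unlocked links from a name in a guessed description or from the destination of an opened link.

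Fewer than $2^k=R$ pages can be reached from any one page by unlocked links. The number of names fetched in $F$ is thus at most $R(\ell+6)J\le R^2J=q/R$. ■

**Lemma 4** *A machine that wins on every $k$-frame with probability at least $1/5$ has more than $R^k$ phases.*

**Proof.** Suppose a machine with $\Phi\le R^k\le2^\sigma$ phases wins on every $(j+1)$-frame with probability at least $p$. We build a machine for $j$-frames. Add the random choices of $\mathrm{Lock}$ to the public tape. On a frame $F$, start from the old machine's initial state for $\mathrm{Lock}(F)$ and simulate it. Remember the answers from $F$ within each old phase, and halt if that phase needs more than $q/R$ of them. Then $R$ old phases fit into one new phase.

Fix the old tape. Each phase number and starting state determine a procedure of the kind considered in Lemma 3. A union bound over all such pairs shows that we halt with probability at most $\Phi2^\sigma2^{-J}\le2^{-\sigma}$. This holds however the initial state depends on $\mathrm{Lock}(F)$.

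Fetching a target of $\mathrm{Lock}(F)$ causes the same target to be fetched in $F$. So the new machine has $\lceil\Phi/R\rceil$ phases and wins with probability at least $p-2^{-\sigma}$.

Applying this $k$ times gives a one-phase machine that wins on a $0$-frame with probability at least $1/5-k2^{-\sigma}>0$. This is impossible. ■

### Removing the Backlinks

The proof of Proposition 3 follows.

**Proof.** We may assume $T\le2^{k^2}$. Let $\Lambda=\lceil100(B+1)\rceil$. We build a web graph from an arbitrary $k$-frame $F$.

For each page $x$ other than a source, and each of the four ports $p$, add a directed *approach* of $\Lambda$ new pages leading to $x$. If a link of $F$ enters $x$ by port $p$, redirect it to the first page of this approach. Join a new seed to the sources by a binary tree. Attach to each target its own outgoing path of $\Lambda R^5$ pages, called its *tail*. Keep the weak component of the seed, and list backlinks in port order.

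All in-degrees and out-degrees are at most four. The frame has at most $2k24^kw$ pages. For large $k$, the tails therefore contain at least 99% of all pages, and the graph is crawlable. Its size is at most
$$2\Lambda R^5w=18\Lambda SR^{12}\le(B+1)SR^{20}\le n.$$

For every possible frame name $x$ and port $p$, choose an independent uniform *cut* $\kappa(x,p)\in\{1,\ldots,\Lambda\}$. Describe the $i$th page of the approach $(x,p)$ as follows:

- by $(\text{late},x,p,i)$, if $i\ge\kappa(x,p)$;
- by $(\text{early},u,c,i)$, if $i<\kappa(x,p)$ and the approach carries link $c$ of page $u$;
- by $(\text{unused},x,p,i)$, if $i<\kappa(x,p)$ and the approach carries no link.

Describe frame pages by their frame names, tail pages by their target's name and their position, and tree pages by their position. All descriptions fit in $b/2$ bits. Name the pages by a uniformly random injection from all descriptions to $b$-bit strings.

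For every choice of cuts, the pages receive uniformly random distinct names. Hence **the named web graph is independent of the cuts**. So are the summary and the runs of the crawler.

A machine with the cuts and the injection on its public tape can simulate the crawler. It reports an error for a name that encodes nothing, and it assumes that every decoded description is that of a page.

A fetch needs at most one fetch in $F$. For a frame page $u$ or an early page $(u,c,i)$, the machine fetches $u$ to learn the relevant $x$ and $p$. Every other description determines its successors.

A backlink query needs no fetch in $F$. The predecessors of a frame page $x$ other than a source are always the four pages $(\text{late},x,p,\Lambda)$. Every other description also determines its predecessors, with the single exception of the page at position $\kappa(x,p)$ of an approach. If a backlink query lands on such a page, the machine abandons the run.

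By independence, a run on the true graph makes such a query with probability at most $B/\Lambda\le0.01$. The simulation can go wrong in only one other way: the crawler may query the image of a description that belongs to no page. Given the cuts and the names of the pages, these images are uniform among the unused strings. This event therefore has probability at most $(T+B)2^{b/2}/(2^b-n)\le0.01$.

The machine simulates $8q$ independent runs from the same summary. It also abandons any run that exceeds $100T$ fetches or $100B$ backlink queries. In total, a run is abandoned or wrongly simulated with probability at most $0.04$. When a run outputs a tail page, the machine fetches that tail's target in $F$. The summary, the crawler's memory, and the counters fit in $\sigma=3S$ bits.

Now consider the true runs. Since $8q\le w/100$, the tails not yet sampled always contain at least 98% of the pages. By the total variation guarantee, each run samples a new tail with probability at least $0.48$. So the expected number of distinct targets obtained from correctly simulated runs is at least $0.44\cdot8q$. This number never exceeds $8q$, so it is at least $2q$ with probability at least $(0.44-0.25)/0.75>1/5$.

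The machine makes at most $8q(100T+1)$ fetches, and so it has at most $800T+9$ phases. Lemma 4 gives $800T+9>2^{k^2}$, and the result follows. ■

### Comparisons

Let $(\log n)^{\omega(1)}\le K\le n^\delta$, and fix $\gamma>0$. For sampling crawlable graphs to within total variation distance $1/2$, the three propositions give the following optimal worst-case costs.

| Backlink queries allowed per sample | Total queries per sample |
|---|---|
| none | $2^{\Theta(\log^2K)}$ |
| $K^{1-\gamma}$ | $2^{\Theta(\log^2K)}$ |
| $K^{1+\gamma}$ | $K^{1\pm o(1)}$ |
| unlimited | $K^{1\pm o(1)}$ |

The lower bounds in the last two rows also come from Proposition 3. It shows that $T\le K^{O(1)}$ forces $B\ge K/2^{O(\sqrt{\log K})}$.

Proposition 3 also covers crawlers with polylogarithmic memory, such as simple random walks. Any such crawler that runs in polynomial time must make $n^{1-o(1)}$ backlink queries per sample. Thus no small-memory hybrid of DIRECTED-SAMPLE and UNDIRECTED-SAMPLE converges in polynomial time on all crawlable graphs while consulting the search engine only $n^{1-\gamma}$ times.

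The lower bound of Edmonds, Poon, and Achlioptas (1999) also uses a recursive construction in which each level multiplies the cost. It concerns connectivity for pebble automata. Ours concerns sampling, and it permits backward moves, arbitrary use of memory, and a precomputed summary. It also loses no $\log\log n$ factor when $S$ is close to $n$. In exchange, it requires long names.

## Conclusion

We showed that the number of backlink queries needed for efficient uniform sampling has a sharp threshold at $n/S$. Just above the threshold, LANDMARK-SAMPLE is optimal up to a subpolynomial factor. Polynomially below it, no crawler improves on FORWARD-SAMPLE by more than a constant in the exponent.

These are worst-case bounds for a static graph, and they do not count the cost of preparing the summary. Three questions remain open. The first is the exact width of the threshold window. The second is whether Proposition 3 holds when every page, rather than 99% of them, is reachable from the seed. The third is whether $K^{1+o(1)}$ queries suffice when the memory is too small to hold a breadth-first search of $K$ pages.

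## References

Avrachenkov, K.; Ribeiro, B.; and Sreedharan, J. K. 2016. Inference in OSNs via lightweight partial crawls. In *Proceedings of ACM SIGMETRICS.*

Bar-Yossef, Z.; Berg, A.; Chien, S.; Fakcharoenphol, J.; and Weitz, D. 2000. Approximating aggregate queries about web pages via random walks. In *Proceedings of VLDB.*

Barnes, G.; Buss, J. F.; Ruzzo, W. L.; and Schieber, B. 1998. A sublinear space, polynomial time algorithm for directed s-t connectivity. *SIAM Journal on Computing* 27(5).

Borodin, A., and Cook, S. 1982. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM Journal on Computing* 11(2).

Broder, A. Z.; Karlin, A. R.; Raghavan, P.; and Upfal, E. 1994. Trading space for time in undirected s-t connectivity. *SIAM Journal on Computing* 23(2).

Chierichetti, F., and Haddadan, S. 2018. On the complexity of sampling vertices uniformly from a graph. In *Proceedings of ICALP.* arXiv:1710.08815.

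Dor, D.; Halperin, S.; and Zwick, U. 2000. All-pairs almost shortest paths. *SIAM Journal on Computing* 29(5).

Edmonds, J.; Poon, C. K.; and Achlioptas, D. 1999. Tight lower bounds for st-connectivity on the NNJAG model. *SIAM Journal on Computing* 28(6).

Fiat, A., and Naor, M. 1999. Rigorous time/space trade-offs for inverting functions. *SIAM Journal on Computing* 29(3).

Fraigniaud, P., and Giakkoupis, G. 2010. On the searchability of small-world networks with arbitrary underlying structure. In *Proceedings of STOC.*

Henzinger, M.; Heydon, A.; Mitzenmacher, M.; and Najork, M. 2000. On near-uniform URL sampling. In *Proceedings of the 9th International World Wide Web Conference.*

Kanade, V.; Mallmann-Trenn, F.; and Verdugo, V. 2017. How large is your graph? In *Proceedings of DISC.* arXiv:1702.03959.

Kosowski, A. 2013. Faster walks in graphs: A Õ(n²) time-space trade-off for undirected s-t connectivity. In *Proceedings of SODA.*

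Liben-Nowell, D.; Novak, J.; Kumar, R.; Raghavan, P.; and Tomkins, A. 2005. Geographic routing in social networks. *Proceedings of the National Academy of Sciences* 102(33).

Lyons, R., and Peres, Y. 2016. *Probability on Trees and Networks.* Cambridge University Press.

Rusmevichientong, P.; Pennock, D. M.; Lawrence, S.; and Giles, C. L. 2001. Methods for sampling pages uniformly from the World Wide Web. In *AAAI Fall Symposium on Using Uncertainty Within Computation.*

Savitch, W. J. 1970. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4(2).
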